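# A SHORT PROOF OF THE RISK BOUNDS FOR ADDITIVE CONCURRENT REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Brunel, Comte and Duval estimate the $K$ coefficient functions of a concurrent regression model by least squares on finite-dimensional spaces, from $N$ i.i.d. continuously observed paths. We give a short, self-contained proof of their risk bound and of their oracle inequality. Two facts suffice. The noise is a square integrable function, so that the Cauchy-Schwarz inequality controls it on all models at once. The empirical norm needs only a lower bound, which fails with exponentially small probability under fourth moments. The argument requires fewer assumptions, allows any nonnegative penalty, and shows that the variance is $O(1/N)$ whatever the dimension.

*Keywords and phrases:* Concurrent regression. Functional data. Least squares. Lower tail. Model selection. Oracle inequality.

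## 1. INTRODUCTION

At any fixed time, a concurrent regression is an ordinary linear regression with $K$ unknowns. One may therefore hope for an analysis that is almost as short. The model is

$$Y_i(t)=\mathbf b(t)^T\mathbf X_i(t)+\sigma(t,\mathbf X_i(t))\,\varepsilon_i(t),\qquad t\in[0,\tau],\quad i=1,\dots,N. \tag{1}$$

The $\mathbb R^K$-valued processes $\mathbf X_i=(X_{i,1},\dots,X_{i,K})^T$ are i.i.d., and so are the real processes $\varepsilon_i$. The two families are independent, $\mathbb E[\varepsilon_1(t)]=0$ and $\mathbb E[\varepsilon_1^2(t)]=1$. All processes are jointly measurable, and $K$ and $\tau$ are fixed. The function $\mathbf b=(b_1,\dots,b_K)^T$ is to be recovered from the paths of $(Y_i,\mathbf X_i)$.

Fitting such a model time by time is a familiar idea. It is the first stage of the method of Fan and Zhang (2000), [6], and it is used by Basu and Otto (2026), [2], and Kneip *et al.* (2026), [7]. It is also known that a mean function can be estimated at the parametric rate from densely observed curves, see Cai and Yuan (2011), [4].

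The closest work is Brunel, Comte and Duval (2024), [3], which we quote in its version of June 2024. Its main results are a risk bound for a trimmed projection estimator (Theorem 1 there) and the corresponding oracle inequality (Theorem 3 there). The proofs rest on a two-sided comparison of norms, obtained from Rosenthal's inequality together with either the Garsia-Rodemich-Rumsey lemma or Doob's inequality for a martingale built from products of the covariates. They also use a fourth moment bound for the noise and three results of Comte and Genon-Catalot (2024), [5]. Model selection further requires a truncation into three parts, Talagrand's inequality and a sum over the models. We know of no other proof of these theorems.

We keep from [3] the use of Pythagoras' theorem and of an event on which the norms are comparable; see also Baraud (2002), [1]. From Oliveira (2016), [9], we take the idea that least squares needs only the lower tail of the Gram matrix, and that fourth moments make this tail exponentially small. Uniformity in time comes from the classical bracketing proof of the Glivenko-Cantelli theorem, see van der Vaart (1998), [11], Theorem 19.4.

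Our contributions are the following.

1. We prove both theorems without the tools listed above, except for Doob's $\mathbb L^2$ inequality applied to a single path. The bound in the weighted norm follows at once from the bound in the empirical norm, and the oracle inequality takes a few more lines.
2. Fourth moments of the covariates and second moments of $\varepsilon_1$ suffice. No condition is put on the size of the basis functions, on the dimensions or on the penalty constant.
3. We bound the variance term independently of the dimension. This shows that the lower bound on rates in [3] needs a correction.

Section 2 contains the definitions and assumptions. The risk bound and its consequences are stated in Section 3, and the oracle inequality in Section 4. Section 5 gives the proofs.

**Notation.** We write $|x|$ for the Euclidean norm of $x\in\mathbb R^K$, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\xi\|_2=\mathbb E^{1/2}[\xi^2]$ for a real random variable $\xi$. The norm and scalar product of $(\mathbb L^2_\tau)^K$, where $\mathbb L^2_\tau=\mathbb L^2([0,\tau])$, are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Set

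$$\Gamma_N(t)=\frac1N\sum_{i=1}^N\mathbf X_i(t)\mathbf X_i(t)^T,\qquad \Gamma(t)=\mathbb E[\Gamma_N(t)],$$

$$\|\mathbf h\|_N^2=\int_0^\tau\mathbf h(t)^T\Gamma_N(t)\mathbf h(t)\,dt,\qquad \|\mathbf h\|_\Gamma^2=\int_0^\tau\mathbf h(t)^T\Gamma(t)\mathbf h(t)\,dt. \tag{2}$$

The associated scalar products are $\langle\cdot,\cdot\rangle_N$ and $\langle\cdot,\cdot\rangle_\Gamma$. For deterministic $\mathbf h$, we have $\mathbb E[\|\mathbf h\|_N^2]=\|\mathbf h\|_\Gamma^2$.

## 2. DEFINITION OF THE ESTIMATORS

**2.1. Projection estimator.** Let $(\varphi_k)_{k\ge1}$ be linearly independent in $\mathbb L^2_\tau$, and let $S_m$ be the span of $\varphi_1,\dots,\varphi_m$. For a vector $\mathbf m=(m_1,\dots,m_K)$ of positive integers, the space $S_{\mathbf m}=S_{m_1}\times\dots\times S_{m_K}$ has dimension $|\mathbf m|=m_1+\dots+m_K$. The least squares contrast is

$$U_N(\mathbf h)=\|\mathbf h\|_N^2-\frac2N\sum_{i=1}^N\int_0^\tau Y_i(t)\,\mathbf h(t)^T\mathbf X_i(t)\,dt. \tag{3}$$

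Fix $\mathfrak c_1,\mathfrak c_2>0$ and put $\lambda_N=\mathfrak c_1N^{\mathfrak c_2}$. Let $\Lambda_N$ be the event that, for all $t$, the matrix $\Gamma_N(t)$ is invertible and $\|\Gamma_N(t)^{-1}\|_{\rm op}\le\lambda_N$. Then

$$\|\mathbf h\|^2\le\lambda_N\|\mathbf h\|_N^2\quad\text{for all }\mathbf h,\text{ on }\Lambda_N. \tag{4}$$

On this event, $U_N$ thus has a unique minimizer $\widehat{\mathbf b}_{\mathbf m}$ over $S_{\mathbf m}$. The estimator of [3] is $\widetilde{\mathbf b}_{\mathbf m}=\widehat{\mathbf b}_{\mathbf m}\mathbf 1_{\Lambda_N}$.

The noise enters only through the functions

$$\mathbf Z_i(t)=\mathbf X_i(t)\,\sigma(t,\mathbf X_i(t))\,\varepsilon_i(t),\qquad \bar{\mathbf Z}=\frac1N\sum_{i=1}^N\mathbf Z_i, \tag{5}$$

since inserting (1) in (3) gives

$$U_N(\mathbf h)=\|\mathbf h-\mathbf b\|_N^2-\|\mathbf b\|_N^2-2\langle\bar{\mathbf Z},\mathbf h\rangle. \tag{6}$$

Let $\Phi_1,\dots,\Phi_{|\mathbf m|}$ be the basis of $S_{\mathbf m}$ whose elements have one coordinate equal to some $\varphi_k$ and the others equal to zero. The two matrices appearing in the risk bound of [3] are

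$$\Psi_{\mathbf m}=\big(\langle\Phi_k,\Phi_\ell\rangle_\Gamma\big)_{k,\ell},\qquad \Theta_{\mathbf m}=\big(\mathbb E[\langle\mathbf Z_1,\Phi_k\rangle\langle\mathbf Z_1,\Phi_\ell\rangle]\big)_{k,\ell}.$$

**2.2. Identifiability assumption.** We need only the first half of the condition of [3].

$(\mathcal A_S)$ Each $\Gamma(t)$ is invertible, and $\mathfrak f_\Gamma:=\sup_t\|\Gamma(t)^{-1}\|_{\rm op}<+\infty$.

**2.3. Explanatory processes and comparison of norms.** The next condition follows from Assumption $(\mathcal A_{X,p})$ of [3] for any $p\ge4$.

$(\mathcal A_{X,4})$ We have $G_4^4:=\max_j\sup_t\mathbb E[X_{1,j}^4(t)]<+\infty$, and one of the following holds.

- (i) The paths of $\mathbf X_1$ are continuous, and $\mathbb E[|\mathbf X_1(t)-\mathbf X_1(s)|^4]\le\mathfrak B|t-s|^2$ whenever $|t-s|\le1$.
- (ii) We have $\mathbf X_1=\mathbf A+\mathbf M$, where $\mathbf A$ is deterministic with values in $[-L_\tau,L_\tau]^K$, and each coordinate of $\mathbf M$ is a centered square integrable martingale.

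As usual, martingales are taken right-continuous. Independence of the increments, assumed in [3] in case (ii), is not required.

Put $g=\sqrt K\,G_4$, so that $\mathbb E[|\mathbf X_1(t)|^4]\le g^4$. The eigenvalues of $\Gamma(t)$ lie in $[1/\mathfrak f_\Gamma,g^2]$, whence

$$\|\mathbf h\|^2/\mathfrak f_\Gamma\le\|\mathbf h\|_\Gamma^2\le g^2\|\mathbf h\|^2. \tag{7}$$

For the empirical norm, one inequality is enough.

**Proposition 1.** *Assume $(\mathcal A_S)$ and $(\mathcal A_{X,4})$. There is an event $\mathcal O_N$, determined by $\mathbf X_1,\dots,\mathbf X_N$, on which*

$$u^T\Gamma_N(t)u\ge\tfrac12\,u^T\Gamma(t)u\qquad\text{for all }t\in[0,\tau],\ u\in\mathbb R^K, \tag{8}$$

*and such that $\mathbb P(\mathcal O_N^c)\le C_0\exp\big(-N/(32\,\mathfrak f_\Gamma^2g^4)\big)$. The constant $C_0$ depends only on $K,\tau,\mathfrak f_\Gamma,G_4$, and $\mathfrak B$ or $L_\tau$.*

Some statement that is uniform in $t$ cannot be avoided, because $\mathbb E[\|\widetilde{\mathbf b}_{\mathbf m}-\mathbf b\|_\Gamma^2]\ge\|\mathbf b\|_\Gamma^2\,\mathbb P(\Lambda_N^c)$.

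**2.4. Additional assumption.** The last condition is also implied by the hypotheses of [3, Theorem 1].

$(\mathcal A_{b,\sigma})$ We have $\mathbf b\in(\mathbb L^2_\tau)^K$ and $\mathfrak M_\sigma^2:=\max_j\sup_t\mathbb E[X_{1,j}^4(t)\sigma^4(t,\mathbf X_1(t))]<+\infty$.

From now on, $C$ and $c$ denote positive constants that may change from line to line. They depend only on the quantities listed in Proposition 1, on $\mathfrak c_1,\mathfrak c_2$, and on upper bounds for $\mathfrak M_\sigma$ and $\|\mathbf b\|$. In particular, they do not depend on $N$, on $\mathbf m$ or on the basis.

## 3. STUDY OF THE ESTIMATORS

**3.1. Risk bound.** The size of the noise is measured by

$$V=\int_0^\tau\mathbb E\big[\sigma^2(t,\mathbf X_1(t))\,\mathbf X_1(t)^T\Gamma(t)^{-1}\mathbf X_1(t)\big]\,dt. \tag{9}$$

We write $\|\sigma\|_\infty=\sup_{t,x}|\sigma(t,x)|$, which may be infinite.

**Theorem 1.** *Assume $(\mathcal A_S)$, $(\mathcal A_{X,4})$ and $(\mathcal A_{b,\sigma})$. For all $N\ge1$ and all $\mathbf m$,*

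$$\mathbb E[\|\widetilde{\mathbf b}_{\mathbf m}-\mathbf b\|_N^2]\le\inf_{\mathbf h\in S_{\mathbf m}}\|\mathbf h-\mathbf b\|_\Gamma^2+2\,\frac{{\rm Tr}(\Psi_{\mathbf m}^{-1}\Theta_{\mathbf m})}N+Ce^{-cN}, \tag{10}$$

$$\mathbb E[\|\widetilde{\mathbf b}_{\mathbf m}-\mathbf b\|_\Gamma^2]\le2\inf_{\mathbf h\in S_{\mathbf m}}\|\mathbf h-\mathbf b\|_\Gamma^2+4\,\frac{{\rm Tr}(\Psi_{\mathbf m}^{-1}\Theta_{\mathbf m})}N+Ce^{-cN}, \tag{11}$$

$${\rm Tr}(\Psi_{\mathbf m}^{-1}\Theta_{\mathbf m})\le V\le K\tau\min\big(\mathfrak f_\Gamma\mathfrak M_\sigma,\|\sigma\|_\infty^2\big). \tag{12}$$

**Comments on Theorem 1.**

- Inequalities (10) and (11) imply inequalities (16) and (17) of [3]. There, the remainders are of order $1/N$, and the bias in the second bound has the factor $5$.

- The last assertion of [3, Theorem 1] assumes that $\sup_t\sum_{k\le m}\varphi_k^2(t)\le c_\varphi m^\omega$ for all $m$. With $\mathfrak c_\varepsilon^2=\sup_t\mathbb E[\varepsilon_1^4(t)]\ge1$, it reads
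$${\rm Tr}(\Psi_{\mathbf m}^{-1}\Theta_{\mathbf m})\le\tau\mathfrak f_\Gamma\mathfrak c_\varepsilon\mathfrak M_\sigma\min\Big(|\mathbf m|,\ c_\varphi\tau\sum_{j=1}^Km_j^\omega\Big). \tag{13}$$
The bound with $|\mathbf m|$ follows from (12), as $|\mathbf m|\ge K$. The other one follows in the same way if $c_\varphi\tau\ge1$. This normalization is automatic for an orthonormal basis, since $1=\int_0^\tau\varphi_1^2\le c_\varphi\tau$. For any other basis it is obtained by increasing $c_\varphi$.

- The normalization is not stated in [3], but (13) can fail without it. Take $K=\tau=m_1=1$, $X_{1,1}\equiv\sigma\equiv1$, and for $\varepsilon_1$ a symmetric random sign that is constant in time. Use the cosine basis multiplied by $1/2$, so that $\varphi_1\equiv1/2$, $\omega=1$ and $c_\varphi=1/2$. The two sides of (13) are then $1$ and $1/2$.

**3.2. Consequences for rates.** Combining (7), (11) and (12) gives the following.

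**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $\inf_{h\in S_m}\|b_j-h\|^2\le R_jm^{-2s_j}$ for all $j$ and $m$, with $s_j>0$. Then*

$$\mathbb E[\|\widetilde{\mathbf b}_{\mathbf m}-\mathbf b\|_\Gamma^2]\le2g^2\sum_{j=1}^KR_jm_j^{-2s_j}+\frac CN.$$

The choice $m_j\asymp N^{1/(2s_j+1)}$ gives the rate $N^{-2s/(2s+1)}$, $s=\min_js_j$, of [3, Proposition 5]. Any choice $m_j\ge N^{1/(2s_j)}$ gives the faster rate $1/N$.

This does not contradict the lower bound in [3, Theorem 2], because the hypotheses of that theorem are never met. It requires the covariance operator of $\sigma\varepsilon_1$ on $\mathbb L^2_\tau$ to have a bounded inverse. But this operator has finite trace $\int_0^\tau\sigma^2(t)dt$, so it is compact, and the space is infinite-dimensional.

Corollary 1 of [3], which asserts the lower bound $N^{-2s/(2s+1)}$ for two particular Gaussian noises, does not hold as stated. It allows $K=1$ and $X_{i,1}\equiv1$. In that case the estimator $N^{-1}\sum_iY_i$ has risk exactly $N^{-1}\int_0^\tau\sigma^2(t)dt$, for every $b_1$.

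## 4. MODEL SELECTION

Let $\mathcal M_N$ be any finite nonempty set of indices $\mathbf m$, and let ${\rm pen}:\mathcal M_N\to[0,+\infty)$ be any function. On $\Lambda_N$, choose

$$\widehat{\mathbf m}\in\arg\min_{\mathbf m\in\mathcal M_N}\big[U_N(\widehat{\mathbf b}_{\mathbf m})+{\rm pen}(\mathbf m)\big], \tag{14}$$

and set $\widetilde{\mathbf b}=\widehat{\mathbf b}_{\widehat{\mathbf m}}\mathbf 1_{\Lambda_N}$.

**Theorem 2.** *Under the assumptions of Theorem 1, for all $N\ge1$,*

$$\mathbb E[\|\widetilde{\mathbf b}-\mathbf b\|_N^2]\le2\min_{\mathbf m\in\mathcal M_N}\Big(\inf_{\mathbf h\in S_{\mathbf m}}\|\mathbf h-\mathbf b\|_\Gamma^2+{\rm pen}(\mathbf m)\Big)+\frac{16V}N+Ce^{-cN}, \tag{15}$$

$$\mathbb E[\|\widetilde{\mathbf b}-\mathbf b\|_\Gamma^2]\le4\min_{\mathbf m\in\mathcal M_N}\Big(\inf_{\mathbf h\in S_{\mathbf m}}\|\mathbf h-\mathbf b\|_\Gamma^2+{\rm pen}(\mathbf m)\Big)+\frac{32V}N+Ce^{-cN}. \tag{16}$$

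*The constants depend neither on $\mathcal M_N$ nor on the penalty.*

In [3, Theorem 3], $\sigma$ is bounded, $\mathcal M_N=\{1,\dots,N\}^K$ and ${\rm pen}(\mathbf m)=\kappa\|\sigma\|_\infty^2|\mathbf m|/N$. Then $\mathfrak M_\sigma\le\|\sigma\|_\infty^2G_4^2$ and $V\le K\tau\|\sigma\|_\infty^2$. Hence (15) and (16) give inequalities (25) and (26) of [3] for every $\kappa\ge0$, with the factor $2$ instead of $4$ in the first one. The sixth moment of $\varepsilon_1$ is not needed.

## 5. PROOFS

By (7), the empirical norms of $\mathbf b$ and of all the basis vectors are almost surely finite. All computations with $\langle\cdot,\cdot\rangle_N$ take place in their linear span. Proposition 1 is proved last, independently of the theorems.

**5.1. Proof of Theorem 1.**

5.1.1. *The noise, and proof of (12).* Define

$$\zeta^2=\int_0^\tau\bar{\mathbf Z}(t)^T\Gamma(t)^{-1}\bar{\mathbf Z}(t)\,dt,\qquad \zeta_{\mathbf m}=\sup\big\{\langle\bar{\mathbf Z},\mathbf h\rangle:\ \mathbf h\in S_{\mathbf m},\ \|\mathbf h\|_\Gamma\le1\big\}.$$

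The Cauchy-Schwarz inequality gives

$$\langle\bar{\mathbf Z},\mathbf h\rangle=\langle\Gamma^{-1/2}\bar{\mathbf Z},\Gamma^{1/2}\mathbf h\rangle\le\zeta\,\|\mathbf h\|_\Gamma\qquad\text{for all }\mathbf h\in(\mathbb L^2_\tau)^K, \tag{17}$$

so $\zeta_{\mathbf m}\le\zeta$. In coordinates, $\zeta_{\mathbf m}^2=W^T\Psi_{\mathbf m}^{-1}W$ with $W=(\langle\bar{\mathbf Z},\Phi_k\rangle)_k$. The $\mathbf Z_i$ are i.i.d. and centered, so $\mathbb E[WW^T]=\Theta_{\mathbf m}/N$ and

$$\frac{{\rm Tr}(\Psi_{\mathbf m}^{-1}\Theta_{\mathbf m})}N=\mathbb E[\zeta_{\mathbf m}^2]\le\mathbb E[\zeta^2]=\frac VN. \tag{18}$$

The integrand in (9) is at most $\mathfrak f_\Gamma\sum_j\mathbb E[X_{1,j}^2(t)\sigma^2(t,\mathbf X_1(t))]\le K\mathfrak f_\Gamma\mathfrak M_\sigma$. It is also at most $\|\sigma\|_\infty^2{\rm Tr}(\Gamma(t)^{-1}\Gamma(t))=K\|\sigma\|_\infty^2$. This proves (12).

5.1.2. *Orthogonal projection.* On $\Lambda_N$, let $\pi_{\mathbf m}\mathbf b$ be the orthogonal projection of $\mathbf b$ on $S_{\mathbf m}$ for $\langle\cdot,\cdot\rangle_N$, and let $\mathbf d=\widehat{\mathbf b}_{\mathbf m}-\pi_{\mathbf m}\mathbf b$. By (6), the minimizer satisfies $\langle\widehat{\mathbf b}_{\mathbf m}-\mathbf b,\mathbf h\rangle_N=\langle\bar{\mathbf Z},\mathbf h\rangle$ for all $\mathbf h\in S_{\mathbf m}$. Taking $\mathbf h=\mathbf d$, and then using Pythagoras' theorem, we get

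$$\|\mathbf d\|_N^2=\langle\bar{\mathbf Z},\mathbf d\rangle,\qquad \|\widehat{\mathbf b}_{\mathbf m}-\mathbf b\|_N^2=\inf_{\mathbf h\in S_{\mathbf m}}\|\mathbf h-\mathbf b\|_N^2+\|\mathbf d\|_N^2. \tag{19}$$

5.1.3. *The exceptional event.* Let $\mathcal E_N=\mathcal O_N$ if $\lambda_N\ge2\mathfrak f_\Gamma$, and $\mathcal E_N=\emptyset$ for the finitely many other values of $N$. By Proposition 1,

$$\mathcal E_N\subset\Lambda_N,\qquad \|\cdot\|_\Gamma^2\le2\|\cdot\|_N^2\ \text{ on }\mathcal E_N,\qquad \mathbb P(\mathcal E_N^c)\le Ce^{-cN}. \tag{20}$$

We claim that $\mathcal E_N^c$ is negligible for all models at once:

$$\mathbb E\Big[\sup_{\mathbf m}\big(\|\widetilde{\mathbf b}_{\mathbf m}-\mathbf b\|_N^2+\|\widetilde{\mathbf b}_{\mathbf m}-\mathbf b\|_\Gamma^2\big)\mathbf 1_{\mathcal E_N^c}\Big]\le Ce^{-cN}. \tag{21}$$

On $\Lambda_N$, (4) and (19) give $\|\mathbf d\|_N^2\le\lambda_N\|\bar{\mathbf Z}\|^2$, while (4) and (7) give $\|\cdot\|_\Gamma^2\le g^2\lambda_N\|\cdot\|_N^2$. Outside $\Lambda_N$, the estimator is zero. In both cases, the supremum in (21) is at most

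$$(1+g^2\lambda_N)\big(\|\mathbf b\|_N^2+\lambda_N\|\bar{\mathbf Z}\|^2\big)+g^2\|\mathbf b\|^2.$$

The event $\mathcal E_N$ depends only on the $\mathbf X_i$. Integrating out the $\varepsilon_i$ and applying the Cauchy-Schwarz inequality, we find

$$\mathbb E[\|\bar{\mathbf Z}\|^2\mathbf 1_{\mathcal E_N^c}]=\frac1{N^2}\sum_{i,j}\int_0^\tau\mathbb E[X_{i,j}^2(t)\sigma^2(t,\mathbf X_i(t))\mathbf 1_{\mathcal E_N^c}]\,dt\le K\tau\mathfrak M_\sigma\,\mathbb P^{1/2}(\mathcal E_N^c),$$

$$\mathbb E[\|\mathbf b\|_N^2\mathbf 1_{\mathcal E_N^c}]\le\frac1N\sum_i\int_0^\tau|\mathbf b(t)|^2\,\mathbb E[|\mathbf X_i(t)|^2\mathbf 1_{\mathcal E_N^c}]\,dt\le g^2\|\mathbf b\|^2\,\mathbb P^{1/2}(\mathcal E_N^c).$$

Since $\lambda_N$ grows polynomially, (21) follows from (20).

5.1.4. *Proof of (10) and (11).* On $\mathcal E_N$, (19) and (20) give $\|\mathbf d\|_N^2\le\zeta_{\mathbf m}\|\mathbf d\|_\Gamma\le\sqrt2\,\zeta_{\mathbf m}\|\mathbf d\|_N$. On this event, for every $\mathbf h\in S_{\mathbf m}$, we therefore have

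$$\tfrac12\|\widetilde{\mathbf b}_{\mathbf m}-\mathbf b\|_\Gamma^2\le\|\widetilde{\mathbf b}_{\mathbf m}-\mathbf b\|_N^2\le\|\mathbf h-\mathbf b\|_N^2+2\zeta_{\mathbf m}^2.$$

By (18), the right-hand side has expectation $\|\mathbf h-\mathbf b\|_\Gamma^2+2\,{\rm Tr}(\Psi_{\mathbf m}^{-1}\Theta_{\mathbf m})/N$. Adding (21) and minimizing over $\mathbf h$ proves both inequalities. $\square$

**5.2. Proof of Theorem 2.** Fix $\mathbf m\in\mathcal M_N$ and $\mathbf h\in S_{\mathbf m}$, and put

$$x=\|\widetilde{\mathbf b}-\mathbf b\|_N,\qquad r=\big(\|\mathbf h-\mathbf b\|_N^2+{\rm pen}(\mathbf m)\big)^{1/2}.$$

We work on $\mathcal E_N$. As ${\rm pen}(\widehat{\mathbf m})\ge0$, definition (14) implies $U_N(\widetilde{\mathbf b})\le U_N(\mathbf h)+{\rm pen}(\mathbf m)$. By (6), (17) and (20),

$$x^2-r^2\le2\langle\bar{\mathbf Z},\widetilde{\mathbf b}-\mathbf h\rangle\le2\sqrt2\,\zeta\,\|\widetilde{\mathbf b}-\mathbf h\|_N\le2\sqrt2\,\zeta\,(x+r).$$

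Thus $x\le r+2\sqrt2\,\zeta$, and

$$\tfrac12\|\widetilde{\mathbf b}-\mathbf b\|_\Gamma^2\le x^2\le2r^2+16\zeta^2.$$

By (18), the right-hand side has expectation $2(\|\mathbf h-\mathbf b\|_\Gamma^2+{\rm pen}(\mathbf m))+16V/N$. Adding (21) and minimizing over $\mathbf h$ and $\mathbf m$ proves (15) and (16). $\square$

**5.3. Proof of Proposition 1.** Write $\mathbf X=\mathbf X_1$. We bound each variable $|u^T\mathbf X(t)|$, $|u|=1$, from below by one of finitely many nonnegative variables, whose number does not depend on $N$.

5.3.1. *Partition of the time interval.* For each $\delta>0$, there are a finite partition of $[0,\tau]$ into sets $J$ and random variables $D_J$, functions of the path $\mathbf X$, such that

$$\sup_{s,t\in J}|\mathbf X(t)-\mathbf X(s)|\le D_J,\qquad\|D_J\|_2\le\delta. \tag{22}$$

• *Case (i).* We use Kolmogorov's dyadic argument. Take intervals $J$ of equal length $\ell\le1$. Cut $J$ into $2^n$ equal parts, and let $\Delta_n$ be the largest norm of the corresponding $2^n$ increments of $\mathbf X$. Then $\mathbb E[\Delta_n^4]\le2^n\mathfrak B(\ell2^{-n})^2$. By binary expansion and continuity, $\mathbf X$ stays on $J$ within $\sum_{n\ge1}\Delta_n$ of its value at the left endpoint. So we may take $D_J=2\sum_{n\ge1}\Delta_n$, and

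$$\|D_J\|_2\le2\,\mathfrak B^{1/4}\ell^{1/2}\sum_{n\ge1}2^{-n/4}\le\delta$$

for $\ell$ small enough.

• *Case (ii).* Doob's inequality states that a right-continuous square integrable martingale $M$ on $[a,a']$ satisfies $\mathbb E[\sup_tM^2(t)]\le4\,\mathbb E[M^2(a')]$; see Revuz and Yor (1999), [10], Chapter II, Theorem 1.7.

Let $\eta=\delta/5$. The function $v(t)=\mathbb E[|\mathbf M(t)|^2]$ is nondecreasing and bounded by $g^2$. The level sets of $\lfloor v/\eta^2\rfloor$ thus partition $[0,\tau]$ into at most $1+g^2/\eta^2$ intervals $I$. For $[a,a']\subset I$, Doob's inequality applied to each coordinate gives

$$\mathbb E\Big[\sup_{a\le t\le a'}|\mathbf M(t)-\mathbf M(a)|^2\Big]\le4\big(v(a')-v(a)\big)\le4\eta^2.$$

Letting $[a,a']$ increase to $I$, we see that $D'_I=\sup_{s,t\in I}|\mathbf M(t)-\mathbf M(s)|$ satisfies $\|D'_I\|_2\le4\eta$. Now partition $[-L_\tau,L_\tau]^K$ into finitely many sets of diameter at most $\eta$, and split $I$ into sets $J$ according to which of them contains $\mathbf A(t)$. Then (22) holds with $D_J=D'_I+\eta$.

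5.3.2. *Finitely many minorants.* Take $\delta=1/\big(16(1+g)\sqrt{\mathfrak f_\Gamma}\big)$, and partition the unit sphere of $\mathbb R^K$ into finitely many sets $H$ of diameter at most $\delta$. The number of cells $Q=J\times H$ is bounded by a constant $C_0$ as in the statement. In each cell, choose a point $(s,w)$ and set

$$R_Q=D_J+\delta|\mathbf X(s)|,\qquad \xi_Q=\big(|w^T\mathbf X(s)|-R_Q\big)_+.$$

For $(t,u)\in Q$, we have $|u^T\mathbf X(t)-w^T\mathbf X(s)|\le R_Q$, and so

$$0\le\xi_Q\le|u^T\mathbf X(t)|\le\xi_Q+2R_Q. \tag{23}$$

In particular, $\mathbb E[\xi_Q^4]\le g^4$. Moreover,

$$2\|R_Q\|_2\le2\delta(1+g)=\frac1{8\sqrt{\mathfrak f_\Gamma}}\le\frac18\|u^T\mathbf X(t)\|_2.$$

The triangle inequality in (23) then gives $\|\xi_Q\|_2\ge\frac78\|u^T\mathbf X(t)\|_2$. Hence

$$\mu_Q:=\mathbb E[\xi_Q^2]\ge\frac34\,u^T\Gamma(t)u\ge\frac3{4\mathfrak f_\Gamma}\qquad\text{for all }(t,u)\in Q. \tag{24}$$

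5.3.3. *Lower tail.* Let $\xi_{Q,i}$ be the variable $\xi_Q$ computed from the path $\mathbf X_i$, and define

$$\mathcal O_N=\bigcap_Q\Big\{\frac1N\sum_{i=1}^N\xi_{Q,i}^2\ge\frac23\,\mu_Q\Big\}.$$

On this event, for $(t,u)\in Q$, (23) and (24) give $u^T\Gamma_N(t)u\ge\frac23\mu_Q\ge\frac12u^T\Gamma(t)u$. By homogeneity, this is (8).

We finish with the standard computation for sums of nonnegative variables, see Maurer (2003), [8], and [9]. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have $\mathbb E[e^{-\theta\xi_Q^2}]\le\exp(-\theta\mu_Q+\theta^2g^4/2)$ for $\theta>0$. Markov's inequality with $\theta=\mu_Q/(3g^4)$, followed by (24), yields

$$\mathbb P\Big(\frac1N\sum_{i=1}^N\xi_{Q,i}^2<\frac23\mu_Q\Big)\le e^{N(-\theta\mu_Q/3+\theta^2g^4/2)}=e^{-N\mu_Q^2/(18g^4)}\le e^{-N/(32\,\mathfrak f_\Gamma^2g^4)}.$$

Summing over the cells completes the proof. $\square$
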